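# The optimal residual rate of linear-span methods for Lipschitz accretive equations in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how fast a linear-span method can reduce the residual of the equation $Ax=0$, where $A$ is an $L$-Lipschitz accretive mapping defined on the whole of a real Banach space. Such a method adds to the initial point a linear combination, with coefficients of any sign and size, of the values of $A$ computed so far. The extragradient, Mann, Ishikawa and Halpern methods are examples. If a zero lies within distance $D$ of the initial point, then the optimal residual after $N$ evaluations, in the worst case over spaces and mappings, has order $LD\log\log N/N$.

The main result is the lower estimate. For prescribed coefficients it holds in a finite dimensional, uniformly convex and 2-uniformly smooth space which depends on them. A single mapping on a separable Banach space gives it for all adaptive choices of coefficients. Thus the rate $1/N$, known in Hilbert spaces and for nonexpansive mappings in all normed spaces, does not extend to this class.

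## 1 Introduction

Variational inequalities, fixed point problems and equations with accretive operators are usually solved by combining a few basic iterations. Among them are the extragradient method of Korpelevich [1], the method of Ishikawa [2], the anchored method of Halpern [3] and its viscosity form [4]. Aoyama et al. [5] studied accretive variational inequalities in Banach spaces. Ceng et al. [6] combined extragradient, Mann and viscosity steps to solve a system of such inequalities together with fixed point and zero problems. In [5, 6] a mapping $A$ used in a forward step satisfies a hypothesis which makes $I-\mu A$ nonexpansive. Korpelevich's method was designed for mappings that are only monotone and Lipschitz. It is therefore natural to ask what explicit methods can achieve in a Banach space when $A$ is only accretive and Lipschitz.

Two neighboring cases are well understood. For nonexpansive mappings, Halpern's method has residual $O(1/N)$ in every normed space, and this order is optimal, see [7–10]. For Lipschitz monotone mappings in Hilbert spaces, Diakonikolas [11] reached this order up to a logarithm by computing resolvents approximately. Yoon and Ryu [12] removed the logarithm by anchoring the extragradient method.

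Less is known for Lipschitz accretive mappings in other norms. Davydov et al. [13] showed that short forward steps are nonexpansive for weighted $\ell_1$ and $\ell_\infty$ norms. In arbitrary Banach spaces, Chidume and Zegeye [14] constructed an explicit iteration for Lipschitz pseudocontractions whose residual tends to zero, and Körnlein and Kohlenbach [15] gave it an effective rate. We know of no published lower estimate beyond the order $1/N$ inherited from the two cases above.

In the present paper, we show that the optimal worst-case residual of linear-span methods, over all Banach spaces and all everywhere defined $L$-Lipschitz accretive mappings with a zero within distance $D$ of the initial point, lies between two absolute constant multiples of
$$LD\,\frac{\log\log N}{N}.$$
The lower estimate is Theorem 4.1. It requires no convexity, stationarity or bounded memory of the coefficients. Section 5 gives an algorithm showing that the estimate cannot be improved.

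As in Bravo and Cominetti [16], we attach a worst-case metric to the indices of a method. We test it with a shift semigroup. The link between contractivity in arbitrary norms and positivity of coefficients is familiar from numerical analysis [17, 18]. Our main step shows that the failure of positivity lets a Lipschitz function on the indices be made slightly steeper on a shorter interval. Repeating this over many scales rules out every method that is too fast.

## 2 Preliminaries

All spaces are real. A mapping $A:X\to X$ is *accretive* if
$$\|x-y\|\le\|x-y+t(Ax-Ay)\|,\qquad x,y\in X,\ t>0.$$
This is equivalent to the usual definition by the duality mapping [19]. A mapping $T$ is *pseudocontractive* if $I-T$ is accretive. We write $g^\pm=\max\{\pm g,0\}$.

For a pseudometric $\rho$, let $\operatorname{Lip}(\rho)$ be the set of real functions that are 1-Lipschitz for $\rho$. It is convex and symmetric, and is closed under maxima, minima and addition of constants.

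**Lemma 2.1** [20] *A real 1-Lipschitz function on a nonempty subset of a pseudometric space has a 1-Lipschitz extension to the whole space.*

The next lemma collects standard facts. A continuous accretive mapping on a Banach space is $m$-accretive [21]. The rest follows from accretivity and the identities $GJ_tx=(x-J_tx)/t$ and $x=J_t(x+tGx)$.

**Lemma 2.2** *Let $A$ be a Lipschitz accretive mapping on a Banach space $X$, and let $Gx=Ax+(x-x_0)/\kappa$ with $\kappa>0$. For $t>0$, the resolvent $J_t=(I+tG)^{-1}$ is a contraction on $X$ with coefficient $(1+t/\kappa)^{-1}$. Moreover,*
$$\|x-y\|\le\kappa\|Gx-Gy\|,\qquad J_tx=J_1\big(t^{-1}x+(1-t^{-1})J_tx\big),$$
$$\|GJ_tx\|\le\frac{\|Gx\|}{1+t/\kappa},\qquad \|GJ_tx-GJ_ty\|\le\frac2t\|x-y\|.$$

Let $E$ be the space of functions on $[0,\infty)$ spanned by the constants and by $f_j(\xi)=(\xi/4)^je^{-\xi/4}/j!$, $j\ge0$, with the norm
$$\|\alpha\|=\sup_{m\ge0}\ \sup_{\xi\ge0}\ 2^m|\alpha^{(m)}(\xi)|.$$
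Let $\partial$ denote differentiation. We have $\partial f_j=(f_{j-1}-f_j)/4$, where $f_{-1}=0$, so $\|f_j\|\le1$. Also $\|\partial\|\le1/2$, and $E$ is an increasing union of finite dimensional $\partial$-invariant subspaces. The left shift $e^{t\partial}$ has norm at most one. Hence
$$(I-t\partial)^{-1}\alpha=\int_0^\infty e^{-\xi}\alpha(\cdot+t\xi)\,d\xi,\qquad\|(I-t\partial)^{-1}\|\le1,\qquad t>0.\tag{2.1}$$

**Lemma 2.3** *There are an absolute constant $C_0\ge1$ and nonnegative $\alpha_n,\beta_n\in E$, $n\ge1$, such that*
$$\alpha_n=\beta_n-2\beta_n',\qquad\beta_n(0)=\tfrac12,\qquad\int_0^\infty\beta_ne^{-\xi}d\xi\le\frac1n,\qquad\sum_{n\ge1}e^{-C_0n}(\|\alpha_n\|+\|\beta_n\|)\le\frac12.$$

*Proof* Consider the Laguerre polynomial
$$q(x)=L_n^{(2)}(x)=\sum_{j=0}^n\binom{n+2}{n-j}\frac{(-x)^j}{j!}=\sum_{j=0}^nL_j^{(1)}(x)=\sum_{j=0}^n(n+1-j)L_j^{(0)}(x).$$
The orthogonality relations [22, Chapter V] give
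$$\int_0^\infty q^2e^{-x}dx=\sum_{j=1}^{n+1}j^2,\qquad\int_0^\infty xq^2e^{-x}dx=\sum_{j=1}^{n+1}j.$$
The second integral is $3/(2n+3)$ times the first.

Put $\alpha_n(\xi)=a_nq(3\xi/4)^2e^{-\xi/4}$, where $a_n\in(0,1)$ is chosen so that $\int_0^\infty\alpha_ne^{-\xi/2}d\xi=1$. Put $\beta_n=(I-2\partial)^{-1}\alpha_n$. By (2.1), we have $\beta_n\ge0$, $\beta_n(0)=1/2$ and
$$\int_0^\infty\beta_ne^{-\xi}d\xi=\int_0^\infty\alpha_ne^{-\xi/2}(1-e^{-\xi/2})\,d\xi\le\frac12\int_0^\infty\xi\alpha_ne^{-\xi/2}d\xi=\frac2{2n+3}.$$
Expanding $\alpha_n$ in the functions $f_j$ gives $\|\beta_n\|\le\|\alpha_n\|\le(2^{n+2}6^n)^2$. Any sufficiently large $C_0$ will do. □

For a positive integer $K$, define
$$\chi(x)=0\quad(0<x\le1),\qquad\chi(x)=\frac1{1+\min\{K,\log x\}}\quad(1<x\le\infty).$$
A positive number divided by zero is read as $\infty$. The next proof uses the corner count familiar from convex hull algorithms [23].

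**Lemma 2.4** *Let $\epsilon_0>0$, let $l_0,\dots,l_n$ be affine functions on $[\epsilon_0,e^K\epsilon_0]$, and put $\Lambda_j=\max\{l_0,\dots,l_j\}$. Suppose that*
$$\Lambda_j(\epsilon)-\Lambda_{j-1}(\epsilon)\le C\epsilon\,\chi(\epsilon/\gamma_j),\qquad1\le j\le n,$$
*where $\gamma_j\ge0$ does not depend on $\epsilon$. Then*
$$\int_{\epsilon_0}^{e^K\epsilon_0}\big(\Lambda_n(\epsilon)-\Lambda_0(\epsilon)\big)\frac{d\epsilon}{\epsilon^2}\le6Cn.$$

*Proof* The set where $l_j>\Lambda_{j-1}$ is an interval. Suppose that its interior contains $m_j$ corners of $\Lambda_{j-1}$. These disappear in $\Lambda_j$, and at most two new corners appear. Thus $\sum_jm_j\le2n$.

The corners cut the interval into at most $m_j+1$ pieces. On a piece with endpoints $\epsilon'<\epsilon''$, the function $\delta=\Lambda_j-\Lambda_{j-1}$ is affine and nonnegative, and $\epsilon'\ge\gamma_j$. Hence $\delta(\epsilon)\le\delta(\epsilon')+\delta(\epsilon'')\epsilon/\epsilon''$, and
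$$\int_{\epsilon'}^{\epsilon''}\delta(\epsilon)\frac{d\epsilon}{\epsilon^2}\le C+C\chi(\epsilon''/\gamma_j)\log\frac{\epsilon''}{\epsilon'}\le2C.$$
There are at most $3n$ pieces in all. □

## 3 Formulations

Let $A:X\to X$ be accretive and $L$-Lipschitz, with a zero $p$ such that $\|x_0-p\|\le D$. A *linear-span method* with $N$ evaluations generates
$$x_s=x_0-\sum_{j=0}^{s-1}h_{sj}Ax_j,\qquad1\le s\le N,\tag{3.1}$$
where $H=(h_{sj})$ is any real array. Its residual is $\|Ax_N\|$. Every point at which $A$ is evaluated, including those of inner loops, is counted among the $x_j$.

Fix $N$, $H$ and a positive integer $K$. An *instance* is a quadruple $(X,A,x_0,p)$ as above with $X$ finite dimensional, $L=3$ and $D=1$. Let $r$ be the supremum of $\|Ax_N\|$ over all instances. We turn the estimation of $r$ into a problem about functions on
$$\Omega=\{-1,0,\dots,N\},\qquad\text{with initial segments}\quad\Omega_s=\{j\in\Omega:j<s\}.$$

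Put $z_{-1}=x_0$ and $z_j=x_j-Ax_j$ for $j\ge0$. By induction, (3.1) takes the form
$$x_s=\sum_{j\in\Omega_s}P_{sj}z_j,\qquad\sum_{j\in\Omega_s}P_{sj}=1,\qquad0\le s\le N.\tag{3.2}$$
The numbers $P_{sj}$ depend only on $H$ and may be negative. Set $P_{-1,-1}=1$ and let all other entries be zero. Then $P$ acts on functions on $\Omega$, and its powers are eventually constant. Define
$$V=\sum_{m\ge1}2^{-m}P^m=P(2I-P)^{-1}.$$
We have $V\mathbf1=\mathbf1$ and $V=P(I+V)/2$.

An operator $U$ on functions on $\Omega$ is *causal* if $Uf(-1)$ depends only on $f(-1)$ and, for $s\ge0$, $Uf(s)$ depends only on $f|_{\Omega_s}$. Both $P$ and $V$ are causal. If $U$ is causal and $Uf(-1)=f(-1)$, then $U^nf$ and $U^{n+1}f$ agree on $\Omega_n$. So the iterates reach a fixed point of $U$ after finitely many steps. All recursive definitions below are made in this way.

**Lemma 3.1** *There are a pseudometric $d$ on $\Omega$, causal linear operators $Q_0,\dots,Q_{2K}$ and numbers $q_i\ge0$ with the following properties.*

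(a) *$\sum_iQ_i=P$ and $Q_i\mathbf1=q_i\mathbf1$.*

(b) *For $1\le n\le K$, we have $e^{-C_0n}V=Q_{2n-1}V+Q_{2n}$ and $q_{2n}\le e^{-C_0n}/n$.*

(c) *$d(-1,s)\ge1$ for $s\ge0$.*

(d) *If $u_0,\dots,u_{2K}\in\operatorname{Lip}(d)$, then $u=\sum_iQ_iu_i$ belongs to $\operatorname{Lip}(d)$, and $|u(N)-\sum_iq_iu_i(N)|\le r$.*

*Proof* For $1\le n\le K$, put $\phi_{2n-1}=e^{-C_0n}\alpha_n$ and $\phi_{2n}=e^{-C_0n}\beta_n$. Put $\phi_0=1-\sum_{i\ge1}\phi_i$. By Lemma 2.3, all $\phi_i$ are nonnegative and $\sum_i2^m|\phi_i^{(m)}|\le1$ for every $m\ge0$. Consequently,
$$\Big\|\sum_ia_i\phi_i\Big\|\le\max_i|a_i|.\tag{3.3}$$

For $\alpha\in E$, let $P[\alpha]=\sum_{m\ge0}\alpha^{(m)}(0)P^{m+1}$, and take $Q_i=P[\phi_i]$. By (2.1), property (a) holds with $q_i=\int_0^\infty\phi_ie^{-\xi}d\xi$. Since $P[\beta_n]=P/2+P\,P[\beta_n']$, we get
$$P[\alpha_n]P+P[\beta_n](2I-P)=P.$$
Multiplication by $e^{-C_0n}(2I-P)^{-1}$ gives (b).

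Add an index $*$ with $x_*=p$. For $s,j\in\{0,\dots,N,*\}$, let $d(s,j)$ be the supremum of $\|x_s-x_j\|$ over all instances. It is finite by (3.1). Put $d(-1,s)=1+d(*,s)$ for $s\ne-1$. This defines a pseudometric on $\Omega\cup\{*\}$ satisfying (c).

To prove (d), extend each $u_i$ to $*$ by Lemma 2.1 and fix $\vartheta\in(0,1)$. A finite product of instances with the maximum norm is an instance. So there is an instance with $\|x_s-x_j\|\ge\vartheta d(s,j)$ for all $s,j\in\{0,\dots,N,*\}$. By Lemma 2.1, there are 1-Lipschitz functions $U_i$ on $X$ with $U_i(x_s)=\vartheta u_i(s)$ for these indices.

Let $E_0\subset E$ be a finite dimensional $\partial$-invariant subspace containing all $\phi_i$. By (3.3), the mapping $U(x)=\sum_iU_i(x)\phi_i$ is nonexpansive from $X$ into $E_0$. On $X\times E_0$, with the maximum norm, define
$$\widetilde A(x,y)=\big(Ax,\ y-\partial y-U(x)\big).$$
This mapping is 3-Lipschitz. To check accretivity, let $(x',y')$ be the difference of two points. If $\|x'\|\ge\|y'\|$, the first coordinate gives the required inequality. Otherwise, by (2.1), the relevant second coordinate has norm at least
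$$\|(1+t)y'-t\partial y'\|-t\|x'\|\ge(1+t)\|y'\|-t\|x'\|\ge\|y'\|.$$

Write $\psi_s=\vartheta\sum_iu_i(s)\phi_i$ for $s\in\Omega\cup\{*\}$. The point $(p,(I-\partial)^{-1}\psi_*)$ is a zero of $\widetilde A$. Start the method at $(x_0,y_0)$, where $y_0=(I-\partial)^{-1}\psi_{-1}$. Since $d(-1,*)=1$, we have obtained another instance.

Denote its iterates by $(x_s,y_s)$ and put $y_{-1}=y_0$. By (3.2), $y_s=\sum_jP_{sj}(\partial y_j+\psi_j)$ for all $s\in\Omega$. Therefore $y=\sum_{m\ge0}P^{m+1}\partial^m\psi$, and evaluation at $0$ gives
$$y_s(0)=\vartheta u(s).$$
By the definition of $d$, we get $\vartheta|u(s)-u(j)|\le d(s,j)$ for $s,j\ge0$. This also holds for $j=-1$, because $u(-1)=u(0)$ and $d(s,0)\le d(s,*)+1$.

Finally, $\|(I-\partial)y_N-\psi_N\|\le r$. Apply $(I-\partial)^{-1}$ and evaluate at $0$ to obtain $\vartheta|u(N)-\sum_iq_iu_i(N)|\le r$. Letting $\vartheta\to1$ completes the proof. □

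The operators $Q_i$ need not preserve order, so we pass to monotone envelopes. A *pair* is $(\rho,f)$, where $\rho$ is a pseudometric on $\Omega$ and $f\in\operatorname{Lip}(\rho)$. Pairs are added, scaled and ordered componentwise. Define $\mathcal S(\rho,f)=(\rho',f')$ by
$$\rho'(s,j)=\sup\Big\{\sum_i\big(Q_iu_i(s)-Q_iu_i(j)\big):u_i\in\operatorname{Lip}(\rho)\Big\},$$
$$f'(s)=\sup\Big\{\sum_iQ_iu_i(s):u_i\in\operatorname{Lip}(\rho),\ u_i\le f\Big\}.$$
This is again a pair, and $f'(-1)=f(-1)$. The map $\mathcal S$ is positively homogeneous and superadditive, and it commutes with adding a constant to $f$.

Suppose that $(\rho_1,f_1)\le(\rho_2,f_2)$ on $\Omega_s$. Then $\mathcal S(\rho_1,f_1)\le\mathcal S(\rho_2,f_2)$ on $\Omega_{s+1}$. Indeed, restrict a competitor $u_i$ to $\Omega_s$ and extend it to $\operatorname{Lip}(\rho_2)$. For the second supremum, also take its minimum with $f_2$.

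Hence the iteration $Z_0=(\rho,f)$, $Z_{n+1}=\mathcal S((Z_0+Z_n)/2)$ becomes stationary at a pair satisfying
$$(\hat\rho,\hat f)=\mathcal S\Big(\frac{\rho+\hat\rho}2,\frac{f+\hat f}2\Big).\tag{3.4}$$
We write $R(\rho,f)=\hat f$. The pseudometric $\hat\rho$ depends only on $\rho$.

**Lemma 3.2** *Let $(\rho,f)$ and $(\rho',f')$ be pairs.*

(a) *$R(\rho,f)(-1)=f(-1)$, and $R(t\rho,tf+a)=tR(\rho,f)+a$ for $t\ge0$ and $a\in\mathbb R$.*

(b) *If $(\rho,f)\le(\rho',f')$ on $\Omega_s$, $s\ge0$, then $R(\rho,f)(s)\le R(\rho',f')(s)$.*

(c) *$R(\rho+\rho',f+f')\ge R(\rho,f)+R(\rho',f')$.*

(d) *$Vf\in\operatorname{Lip}(\hat\rho)$ and $Vf\le R(\rho,f)$.*

(e) *If $\rho+\rho'\le d$, then $\hat\rho+\widehat{\rho'}\le d$.*

(f) *If $\rho\le d$, then $R(\rho,f)(N)\le f(N)+2r$.*

*Proof* Properties (a)–(c) pass from $\mathcal S$ to the iterates $Z_n$ by induction. For (d), compare $Z_n$ with the functions $u_0=f$, $u_{n+1}=P(f+u_n)/2$, which converge to $Vf$.

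By Lemma 3.1(d), $\mathcal S$ sends a pseudometric bounded by $d$ to one bounded by $d$. Together with superadditivity, this gives (e). Finally, (3.4), (e) and Lemma 3.1(d) give $\hat f(N)\le(f(N)+\hat f(N))/2+r$, which is (f). □

Write $\mathcal L=\operatorname{Lip}(d)$. For nonnegative $w\in\mathcal L$, define the pseudometric
$$d_w(s,j)=\sup\{|u(s)-u(j)|:u\in\mathcal L,\ 0\le u\le w\}=\min\big\{d(s,j),\max\{w(s),w(j)\}\big\}.$$
The equality follows by testing $u=(w(s)-d(s,\cdot))^+$ and the same function with $j$ in place of $s$. For such $w$, and for $g\in\mathcal L$, put
$$\mathcal Bw=R(d_w,w),\qquad\mathcal Tg=\mathcal Bg^+-\mathcal Bg^-.$$

**Lemma 3.3** *The operators $\mathcal B$ and $\mathcal T$ are causal and order preserving. They take values in $\mathcal L$ and preserve the value at $-1$. Moreover:*

(a) *If $g\ge a\ge0$ on $\Omega_s$, $s\ge0$, then $\mathcal Tg(s)=\mathcal Bg^+(s)\ge a$.*

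(b) *If $t\ge1$ and $w'\le tw$ on $\Omega_s$, $s\ge0$, then $\mathcal Bw'(s)\le t\mathcal Bw(s)$.*

(c) *$\mathcal T(g+a)\ge\mathcal Tg+a$ for every constant $a\ge0$.*

*Proof* By considering the signs of $g$ at two points, we see that
$$d_{g^+}+d_{g^-}\le d.\tag{3.5}$$
Everything except (c) now follows from Lemma 3.2. For (b), note that $d_{w'}\le td_w$ on $\Omega_s$.

For (c), put $u=(g+a)^+-g^+$ and $\rho(s,j)=|u(s)-u(j)|$. We claim that $d_{g^+}+\rho\le d_{(g+a)^+}$. Let $g(s)\ge g(j)$. If $g(j)\ge0$, then $\rho(s,j)=0$. Otherwise the left side at $(s,j)$ is at most $(g(s)+a)^+-(g(j)+a)^+$. This proves the claim.

Lemma 3.2 therefore gives $\mathcal B(g+a)^+\ge\mathcal Bg^++Vu$. The same argument for $-g-a$ gives $\mathcal Bg^-\ge\mathcal B(g+a)^-+V(a-u)$. Add these inequalities. □

## 4 Linear-span algorithms and lower estimates

We keep the notation of Section 3. The first lemma limits the growth of a running maximum at one index. The growth can be comparable to $\theta$ only when a number $\gamma$, independent of the test function, is comparable to $\theta$.

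**Lemma 4.1** *Let $(\rho,f)$ be a pair, $\hat f=R(\rho,f)$ and $s\ge0$. Put*
$$\gamma=\hat f(s)-\max\{Vu(s):u\in\operatorname{Lip}(\rho),\ u\le f\}\ge0.$$
*Suppose that $z\in\operatorname{Lip}(\rho)$, $a\in\mathbb R$ and $\theta>0$ satisfy*
$$z-f\le a+\theta\quad\text{and}\quad Vz-\hat f\le a\qquad\text{on }\Omega_s.$$
*Then, with an absolute constant $C_1\ge1$,*
$$Vz(s)-\hat f(s)\le a+\theta\min\{1,C_1\chi(\theta/\gamma)\}.$$

*Proof* The maximum exists because $V\mathbf1=\mathbf1$ and the competitors have uniformly bounded oscillation. Lemma 3.2(b), (d) gives $\gamma\ge0$. Subtracting $a$ from $z$, we may assume that $a=0$. The competitor $\min\{z-\theta,f\}$ shows that
$$Vz(s)-\hat f(s)\le\theta-\gamma.$$
So it remains to prove the bound involving $\chi$ when $\gamma<\theta$.

Let $u$ attain the maximum. Put $\bar\rho=(\rho+\hat\rho)/2$ and $\bar f=(f+\hat f)/2$. The function $h_0=(u+Vu)/2$ belongs to $\operatorname{Lip}(\bar\rho)$ and satisfies $h_0\le\bar f$ and $Ph_0=Vu$.

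Let $h\in\operatorname{Lip}(\bar\rho)$ satisfy $h\le\bar f$ on $\Omega_s$. In (3.4), use the competitor $\min\{h,\bar f\}$ for one index $i$ and $h_0$ for all others. This gives $Q_i(h-h_0)(s)\le\gamma$. Taking $h=(z-\theta+Vu)/2$ and then $h=(u+Vz)/2$, we obtain
$$Q_i(z-u)(s)\le q_i\theta+2\gamma,\qquad Q_iV(z-u)(s)\le2\gamma.$$
By Lemma 3.1(b), for $1\le n\le K$,
$$Vz(s)-\hat f(s)\le V(z-u)(s)\le\frac\theta n+4e^{C_0n}\gamma.$$
Let $x=\min\{K,\log(\theta/\gamma)\}$ and take $n=\lceil x/(2C_0)\rceil$. The last term is at most $4e^{C_0-x/2}\theta$. So the sum is at most $C_1\theta/(1+x)$. □

A *block* is a tuple $(w,v,\ell,m,n)$ with $0\le w\in\mathcal L$, $v>0$, $\ell>0$ and $0\le m\le n\le N$, such that
$$\mathcal Bw\le w+v\ \text{ on }\Omega,\qquad w\ge\ell v\ \text{ on }\Omega_m,\qquad w(n)=0.$$
We call $v$ its speed and $\ell$ its length. Put $\eta_w=R(d_w,0)$. This function is nonnegative and increases with $w$.

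Let $\Phi$ equal $2$ on $(-\infty,-1]$, equal $1$ on $[K,\infty]$, and be affine in between. The *weights* and the *density* of the block are
$$\omega(s)=\Phi\Big(\log\frac v{\eta_w(s)}\Big),\qquad k=\frac1\ell\sum_{s=m}^n\omega(s).$$
In particular, $k>0$ and $n-m+1\le k\ell$.

**Lemma 4.2** *In any block, the number of indices $s\in[m,n]$ with $0<\log(v/\eta_w(s))\le K$ is at least*
$$\ell-1-C_1(n-m+1)/K.$$

*Proof* Let $a_s=\min_{\Omega_s}\mathcal Bw$. Then $a_m\ge\ell v$ and $a_{n+1}\le v$. Apply Lemma 4.1 to $(d_w,w)$ with $z=0$, $a=-a_s$ and $\theta=v$. It gives
$$a_s-a_{s+1}\le v\min\{1,C_1\chi(v/\gamma)\}.$$
By Lemma 3.2,
$$2\eta_w\ge R(d_w,w)+R(d_w,-w)\ge\mathcal Bw-Vw,$$
so $\gamma\le2\eta_w(s)$. Thus the decrease is at most $C_1v/K$ when $\eta_w(s)<ve^{-K}$.

Since $w\ge a_s-v$ on $\Omega_s$, we also have $\mathcal Bw(s)\ge a_s-v+\eta_w(s)$. So there is no decrease when $\eta_w(s)\ge v$. At each remaining index the decrease is at most $v$. Summing over $s$ proves the lemma. □

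The next proposition is the main step. We raise the speed on a shorter block, with almost no change in the number of indices per unit length. Lemma 4.2 then makes the density fall.

**Proposition 4.1** *Put $c_0=1/(288C_1)$, and let $K$ exceed a sufficiently large absolute constant. If a block has density $k\le c_0K$ and length $\ell\ge e^{K^5}$, then there is a block with density at most $k-e^{-2K}$ and length at least $e^{-K^5}\ell$.*

*Proof* The properties of $d$ used here are invariant under scaling. Dividing $d$ and $w$ by $v$, we may assume that $v=1$.

**Step 1. A family of smoothed functions.** Let $\ell_1$ be the largest power of two not exceeding $e^{-2K}\ell$, and put $\lambda=1/\ell_1$. For $b\ge0$, define $g_b\in\mathcal L$ by
$$g_b=\lambda(w-b)+(1-\lambda)(\mathcal Tg_b-1).\tag{4.1}$$
It is obtained by iteration from $w-b-\ell_1+1$, whose value at $-1$ stays fixed. For $t\ge0$, we have
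$$g_b\le w-b,\qquad g_{b+t}\le g_b-t,\qquad\mathcal Tg_b\le g_b+1.\tag{4.2}$$
The first two inequalities follow by induction on the index from Lemma 3.3(c) and $\mathcal Tw\le w+1$. The third follows from the first and (4.1). Induction with Lemma 3.3(a) also gives
$$g_b\ge\ell-b-\ell_1\ge\ell_1\quad\text{on }\Omega_m,\qquad0\le b\le\ell-2\ell_1.\tag{4.3}$$

Let $\sigma(b)$ be the first index at which $g_b\le0$. It is nonincreasing in $b$, and it lies in $[m,n]$ for the values of $b$ in (4.3). Let $\mathcal A$ be the set of integers in $[\ell_1,\ell-2\ell_1]$. Then
$$(1-3e^{-2K})\ell\le|\mathcal A|\le\ell.$$
Call $b\in\mathcal A$ *regular* if
$$\sigma(b-t)-\sigma(b)\le4kt\qquad\text{for all integers }1\le t\le b.\tag{4.4}$$

At most $\ell/4$ elements of $\mathcal A$ are irregular, by the usual rising sun argument. Indeed, take the largest irregular $b$ and a $t$ violating (4.4), remove $(b-t,b]$, and repeat. The removed intervals are disjoint, and their total length is at most $(n-m)/(4k)\le\ell/4$.

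**Step 2. Choice of the new scale.** Put $\zeta_b=\min\{g_b^-,6\}$. For $s\in[m,n]$, define
$$b_0(s)=\min\{b:\sigma(b)<s\},\qquad b_1(s)=\min\{b:V\zeta_b(s)>3\},$$
where $b$ runs over the nonnegative integers. Both are finite by (4.2). By causality of $V$, the number $\operatorname{lag}(s)=b_1(s)-b_0(s)$ is nonnegative.

For fixed $s$, the sum of $\operatorname{lag}(s)/\Delta$ over all powers of two $\Delta>\operatorname{lag}(s)$ is at most $2$. Hence we can choose $\Delta\in\{2^{-i}\ell_1:1\le i\le K^4\}$ such that
$$\sum_{s:\ \operatorname{lag}(s)<\Delta}\operatorname{lag}(s)\le2k\ell\mu,\qquad\text{where }\mu=\Delta/K^4.\tag{4.5}$$
For large $K$, the number $\Delta$ is an integer, $\Delta\ge e^{2K}$, $\Delta\ge2e^{-K^5}\ell$ and $\mu\ge37$.

Let $\tau(b)$ be the first index at which $g_b\le\mu$. It is also nonincreasing in $b$. Finally, put
$$\epsilon_1=\frac1{4K^4},\qquad\epsilon_0=e^{-K}\epsilon_1,\qquad\epsilon_*=\frac{\epsilon_0}2.$$

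**Step 3. Comparison of two members of the family.** Fix $b\in\mathcal A$ and put $a=b-\Delta$. By (4.2) and (4.3),
$$m\le\tau(b)\le\sigma(b)\le\tau(a)\le\sigma(a)\le n.$$
We have $g_a>\mu$ on $\Omega_{\tau(a)}$. By (4.2) and Lemma 3.3(a), also $g_a(\tau(a))\ge\mu-1$.

Define
$$y=\min\{\Delta,(g_a-\Delta)^-\},\qquad Y=\min\{\Delta,g_b^-\},$$
$$\rho(j,j')=\max\{|y(j)-y(j')|,\ |Y(j)-Y(j')|,\ d_{\zeta_b}(j,j')\}.$$
Then $0\le y\le Y$, and $\rho\le d_{g_b^-}$. We claim that
$$(d_{g_b^+},g_b^+)+(\rho,\Delta-y)\le(d_{g_a^+},g_a^+)\qquad\text{on }\Omega_{\tau(a)}.\tag{4.6}$$

The inequality between the functions follows from $g_b\le g_a-\Delta$. By (3.5), $d_{g_b^+}+\rho\le d$. It remains to bound this sum at $(j,j')$ by $M=\max\{g_a(j),g_a(j')\}$, where $M>6$.

- If $M\ge\Delta$, the two terms are at most $M-\Delta$ and $\Delta$.
- If $M<\Delta$, the first term is zero. At both points, $y$ and $Y$ take values in $[\Delta-M,\Delta]$, so $\rho(j,j')\le M$.

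This proves (4.6). Put $\hat y=-R(\rho,-y)$. For $0\le s\le\tau(a)$, Lemma 3.2 now gives
$$\mathcal Tg_a(s)\ge\mathcal Bg_b^+(s)+\Delta-\hat y(s),\qquad\mathcal Tg_b(s)\le\mathcal Bg_b^+(s)-VY(s).$$
Let $\Psi=g_a-\Delta-g_b\ge0$. By (4.1) and (4.2), at these indices,
$$\Delta-g_a\le\hat y+1,\qquad\Psi\ge(1-\lambda)(VY-\hat y).\tag{4.7}$$

For $0<\epsilon\le\epsilon_1$, define
$$F_\epsilon=y-(1-\epsilon)Y,\qquad\hat F_\epsilon=\hat y-(1-\epsilon)VY.$$
Both vanish on $\Omega_{\sigma(b)}$, and $\hat F_\epsilon(\sigma(b))=0$. For $s\le\tau(a)$, we have $y(s)\le\Delta-\mu+1\le(1-\epsilon)\Delta$. Hence
$$F_\epsilon(s)\le0\qquad\text{if }s\le\tau(a)\text{ and }Y(s)=\Delta.\tag{4.8}$$

Suppose that $s\le\tau(a)$ and $F_\epsilon(s)>0$. Then, at $s$, we have $y=\Delta-g_a$ and $Y=y+\Psi$. Thus $F_\epsilon=\epsilon y-(1-\epsilon)\Psi$, and so $(1-\epsilon)\Psi\le\epsilon\Delta$. By (4.7),
$$\hat F_\epsilon\ge\epsilon(y-1)-(1-\epsilon)(1+2\lambda)\Psi\ge F_\epsilon-\epsilon-2\lambda\epsilon\Delta.$$
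Since $\lambda\Delta\le1$, we conclude that
$$F_\epsilon(s)\le\max\{0,\hat F_\epsilon(s)+3\epsilon\},\qquad s\le\tau(a).\tag{4.9}$$

Put $\Lambda_s(\epsilon)=\max\{6\epsilon,\max_{\Omega_s}\hat F_\epsilon\}$. For $0\le s\le\tau(a)+1$, (4.9) gives $F_\epsilon\le\Lambda_s(\epsilon)+3\epsilon$ on $\Omega_s$. Apply Lemma 4.1 to the pair $(\rho,-y)$ with $z=-(1-\epsilon)Y$ and $\theta=3\epsilon$. We obtain
$$\Lambda_{s+1}(\epsilon)-\Lambda_s(\epsilon)\le3\epsilon\min\{1,C_1\chi(3\epsilon/\gamma_s)\},\qquad0\le s\le\tau(a),\tag{4.10}$$
where $\gamma_s$ does not depend on $\epsilon$.

**Step 4. The running maximum seldom grows.** Call $s$ a *record for $b$* if $\sigma(b)<s\le\tau(a)$ and $\hat F_{\epsilon_*}(s)>\Lambda_s(\epsilon_*)$. Fix such an $s$ and put
$$h=9+18C_1(s-\sigma(b))/K.$$
Each $\hat F_\epsilon(j)$ is affine in $\epsilon$. By (4.10) and Lemma 2.4, some $\epsilon\in[\epsilon_0,\epsilon_1]$ satisfies $\Lambda_s(\epsilon)\le\epsilon(h-3)$. Consequently,
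$$F_{\epsilon_*}=F_\epsilon-(\epsilon-\epsilon_*)Y\le\epsilon(h-Y/2)\qquad\text{on }\Omega_s.$$
Together with (4.8), this shows that
$$F_{\epsilon_*}(j)\le0\qquad\text{if }j\in\Omega_s\text{ and }g_b^-(j)\ge2h.\tag{4.11}$$

Let $\psi\in\operatorname{Lip}(\rho)$ satisfy
$$F_{\epsilon_*}+\epsilon_*\psi\le\Lambda_s(\epsilon_*)+3\epsilon_*\qquad\text{on }\Omega_s.\tag{4.12}$$
The function $-(1-\epsilon_*)Y+\epsilon_*\psi$ belongs to $\operatorname{Lip}(\rho)$. So Lemma 3.2(b), (d) gives
$$\hat F_{\epsilon_*}(s)+\epsilon_*V\psi(s)\le\Lambda_s(\epsilon_*)+3\epsilon_*.$$
Since $s$ is a record, $V\psi(s)<3$. We use this twice.

First, take $\psi=6-\zeta_b$. Where $\psi>0$, we have $F_{\epsilon_*}\le\epsilon_*Y=\epsilon_*\zeta_b$, so (4.12) holds. Hence $V\zeta_b(s)>3$.

Second, take $\psi=\zeta_{b'}$ with $0\le b'\le b-2h$. It belongs to $\operatorname{Lip}(\rho)$ because $\zeta_{b'}\in\mathcal L$ and $0\le\zeta_{b'}\le\zeta_b$. Where $\psi>0$, (4.2) gives $g_b^-\ge2h$. So (4.12) follows from (4.11), and $V\zeta_{b'}(s)<3$.

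These two conclusions give $b-2h<b_1(s)\le b$. Also $b_0(s)>a$, because $s\le\sigma(a)$.

Now let $b$ be regular and put $x=b-b_0(s)$. Since $s\le\sigma(b_0(s)-1)$, (4.4) gives $s-\sigma(b)\le4k(x+1)$. Using $k\le c_0K$, we get
$$x-\operatorname{lag}(s)<2h\le18+\frac{x+1}2.$$
Therefore
$$\operatorname{lag}(s)\le x<\min\{\Delta,\ 37+2\operatorname{lag}(s)\}.$$
Thus an index $s$ is a record for at most $37+\operatorname{lag}(s)$ regular values of $b$, and for none if $\operatorname{lag}(s)\ge\Delta$. By (4.5), the total number of records over all regular $b$ is at most $37k\ell+2k\ell\mu\le3k\ell\mu$.

Call $b$ *successful* if it is regular and has at most $24k\mu$ records. At most $\ell/8$ regular values fail this test. So at least $\ell/2$ values are successful. For each of them, (4.9) and (4.10) give
$$F_{\epsilon_*}\le\epsilon_*(9+72k\mu)\le\epsilon_*K\mu\qquad\text{on }\Omega_{\tau(a)+1}.$$
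Since $Y\ge y$, it follows that
$$Y\ge(1+\epsilon_*)y-\epsilon_*K\mu\qquad\text{on }\Omega_{\tau(a)+1}.\tag{4.13}$$

**Step 5. Construction of new blocks.** Put $\delta_b=\epsilon_*$ for successful $b$, and $\delta_b=0$ for all other $b\in\mathcal A$. By (4.2) and (4.13),
$$g_b\le(1+\delta_b)(g_a-\Delta)+\delta_bK\mu\qquad\text{on }\Omega_{\tau(a)+1}.$$
Define
$$o=\big(g_b+(1+\delta_b)(\Delta-\mu)-\delta_bK\mu\big)^+,\qquad w'=(g_a-\mu)^+,\qquad\tilde\ell=\Delta(1-2\epsilon_*K^{-3}).$$
The function $o\in\mathcal L$ has three properties.

- On $\Omega_{\tau(a)+1}$, we have $o\le(1+\delta_b)w'$ by the preceding inequality.
- On $\Omega$, we have $o\le w$, because $g_b\le w-b$, $b\ge\Delta$ and $\delta_b\Delta\le\mu$.
- On $\Omega_{\tau(b)}$, we have $o\ge(1+\delta_b)\Delta-\delta_b(K+1)\mu\ge(1+\delta_b)\tilde\ell$, because $g_b>\mu$ there.

For $s\le\tau(a)$, Lemma 3.3 and (4.2) give
$$\mathcal Bw'(s)=\mathcal T(g_a-\mu)(s)\le\mathcal Tg_a(s)-\mu\le w'(s)+1.$$
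By iteration from $o$, define $w_b\in\mathcal L$ through
$$w_b=\max\{o,\ \mathcal Bw_b-(1+\delta_b)\}.$$
Induction on the index, using Lemma 3.3(b), shows that $w_b\le w$ on $\Omega$ and $w_b\le(1+\delta_b)w'$ on $\Omega_{\tau(a)+1}$. In particular, $w_b(\tau(a))=0$. Hence
$$\big(w_b,\ 1+\delta_b,\ \tilde\ell,\ \tau(b),\ \tau(b-\Delta)\big)$$
is a block, and its length satisfies $\tilde\ell\ge\Delta/2\ge e^{-K^5}\ell$.

**Step 6. Averaging the densities.** Let $W_b$ and $\widetilde W_b$ be the sums of the old and the new weights over $[\tau(b),\tau(b-\Delta)]$. An index $s$ satisfies $\tau(b)\le s<\tau(b-\Delta)$ for at most $\Delta$ integers $b$. Therefore
$$\sum_{b\in\mathcal A}W_b\le\Delta k\ell+2\ell.\tag{4.14}$$

Since $\eta_{w_b}\le\eta_w$, no weight increases. Let $b$ be successful. At every index counted by Lemma 4.2 for the new block, the weight decreases by at least
$$\frac{\log(1+\epsilon_*)}{K+1}\ge\frac{\epsilon_*}{2K}.$$
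There are at least $\tilde\ell-1-C_1W_b/K$ such indices. By (4.14), their total number over all successful $b$ is at least
$$\frac\ell2(\tilde\ell-1)-\frac{C_1}K(\Delta k\ell+2\ell)\ge\frac{\ell\Delta}4.$$
Consequently, some $b\in\mathcal A$ satisfies
$$\frac{\widetilde W_b}{\tilde\ell}\le\frac{k+2/\Delta-\epsilon_*/(8K)}{(1-3e^{-2K})(1-2\epsilon_*K^{-3})}\le k-\frac{\epsilon_*}{8K}+O\big(Ke^{-2K}+\epsilon_*K^{-2}\big).$$
The implied constant is absolute, and $\epsilon_*=e^{-K}/(8K^4)$. For large $K$, the right side is at most $k-e^{-2K}$. This completes the proof. □

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $N\ge3$ and $L,D>0$, and let $H=(h_{sj})$ be any real array. Then there are a finite dimensional normed space $X$, an $L$-Lipschitz accretive mapping $A:X\to X$ with $A0=0$, and a point $x_0$ with $\|x_0\|\le D$, such that the iterates (3.1) satisfy*
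$$\|Ax_N\|\ge c\,LD\,\frac{\log\log N}N.$$

*Proof* By scaling and translation, it suffices to estimate the number $r$ of Section 3. First let $N$ exceed a large absolute constant, and put
$$K=\lfloor\tfrac13\log\log N\rfloor,\qquad v=\frac{c_0K}{2(N+1)}.$$
Suppose that $2r<v$. The indicator function $o$ of $\{-1\}$ belongs to $\mathcal L$ by Lemma 3.1(c). Define $w=\max\{o,\mathcal Bw-v\}$ by iteration from $o$. Then $w(-1)=1$. Lemma 3.2(f) gives
$$w(N)\le\max\{0,\ w(N)+2r-v\},$$
so $w(N)=0$. Thus $(w,v,1/v,0,N)$ is a block. Its density is at most $2(N+1)v=c_0K$, and its length $\ell$ satisfies
$$\log\ell\ge\tfrac12\log N\ge\tfrac12e^{3K}\ge K^5\lceil Ke^{2K}\rceil.$$
We can therefore apply Proposition 4.1 successively $\lceil Ke^{2K}\rceil$ times. This produces a block of negative density, a contradiction. Hence $r\ge c_0K/(4(N+1))$.

A shorter method can be lengthened by repeating its last iterate. So the finitely many remaining values of $N$ are covered by decreasing $c$. □

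**Corollary 4.1** *There are a separable Banach space $X$, a 1-Lipschitz accretive mapping $A:X\to X$ with $A0=0$, and a point $x_0$ with $\|x_0\|\le1$, such that every sequence with*
$$x_s\in x_0+\operatorname{span}\{Ax_0,\dots,Ax_{s-1}\},\qquad s\ge1,$$
*satisfies $\|Ax_N\|\ge c\log\log N/N$ for all $N\ge3$. The same bound holds for $\|x_N-Tx_N\|$, where $T=I-A$ is a Lipschitz pseudocontraction, whenever each $x_s$ lies in the affine hull of $x_0,Tx_0,\dots,Tx_{s-1}$.*

*Proof* For every $N\ge3$ and every $H$, choose an example from Theorem 4.1 with $L=D=1$. Form their $\ell_\infty$-sum, and define $A$ and $x_0$ coordinatewise. Then $A$ is 1-Lipschitz and accretive.

However a sequence as above is selected, its terms $x_1,\dots,x_N$ satisfy (3.1) for some $H$. The coordinate indexed by $(N,H)$ gives the estimate. Finally, restrict $A$ to the smallest closed $A$-invariant linear subspace containing $x_0$. It is separable because $A$ is continuous. The statement about $T$ is a rewriting of the span condition. □

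**Corollary 4.2** *With $c/2$ in place of $c$, the space in Theorem 4.1 can be taken to be a finite dimensional subspace of $\ell_q$, for some $q\in[2,\infty)$ depending on $N$, $L$ and $H$. In particular, it can be uniformly convex and 2-uniformly smooth.*

*Proof* Take an example from Theorem 4.1 and let $\delta>0$. Using finitely many functionals and a large $q$, choose a norm $|\cdot|$ induced by an embedding into $\ell_q$, with $\|x\|\le|x|\le(1+\delta^2)\|x\|$.

At every point of differentiability, $A'$ is accretive and $\|A'\|\le L$. Therefore
$$\|I-\delta A'\|=\|(I+\delta A')^{-1}(I-\delta^2A'^2)\|\le1+\delta^2L^2.$$
By Rademacher's theorem, $I-\delta A$ is $(1+\delta t_\delta)$-Lipschitz for $|\cdot|$, where $t_\delta\to0$ as $\delta\to0$. Hence
$$A+t_\delta I=\delta^{-1}\big[(1+\delta t_\delta)I-(I-\delta A)\big]$$
is accretive for $|\cdot|$. Multiply this mapping and $x_0$ by factors tending to one, so as to restore the bounds $L$ and $D$. The finitely many iterates converge to the original ones as $\delta\to0$. □

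**Remark 4.1** Theorem 4.1 and its corollaries compare with earlier work as follows.

(a) Under the hypotheses of [6, Lemmas 2.8 and 4.1], a forward step is nonexpansive. Halpern's method then has residual $O(1/N)$ by [7, 8]. For mappings that are only Lipschitz and accretive, no arrangement of extragradient, Mann, Ishikawa, inertial or $x_0$-anchored steps restores this rate in all Banach spaces.

(b) The Hilbert space rate of [12] has no extension by a linear-span method to all Banach spaces. By Corollary 4.1, this remains true if the constant may depend on the space and the mapping, and the coefficients are chosen with full knowledge of both.

(c) The lower estimate of [8] has order $1/N$ and concerns convex combinations of values of a nonexpansive mapping. Here the coefficients are arbitrary, and the larger class of mappings forces a strictly slower rate.

(d) We make no claim for a fixed space $L_q$. Nor do we make one for algorithms that leave the linear span, for example through duality mappings, coordinatewise operations or exact resolvents of $A$.

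## 5 A composite viscosity algorithm and its convergence rate

We now show that the order in Theorem 4.1 is attained. By scaling, assume that $L=1/4$. For $\kappa\ge4$, put
$$G_\kappa x=Ax+(x-x_0)/\kappa.$$
This mapping is $1/2$-Lipschitz. Its zero lies on the implicit viscosity path of $I-A$ for the constant contraction $x_0$. When $\kappa$ is fixed, we write $G=G_\kappa$ and use the resolvents $J_t$ of Lemma 2.2.

**Lemma 5.1** *Let $t\ge1$ and $0<\delta<1$. From $x$, one can compute a point within $\delta\|Gx\|$ of $J_tx$ using $O(t\log(2t)\log(2t/\delta))$ evaluations of $A$. The coefficients of the computation depend only on $t$, $\delta$ and $\kappa$.*

*Proof* Let $y^*=J_tx$. Given $y$, put $z=t^{-1}x+(1-t^{-1})y$. By Lemma 2.2,
$$\|J_1z-y^*\|\le(1-t^{-1})\|y-y^*\|.$$
Apply the $1/2$-contraction $u\mapsto z-Gu$ to $y$ exactly $\lceil\log_2(4t)\rceil$ times. The result is within $\|y-y^*\|/(2t)$ of its fixed point $J_1z$. So this round multiplies the distance to $y^*$ by at most $1-1/(2t)$.

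Start from $y=x$, for which $\|x-y^*\|\le t\|Gx\|$, and perform $\lceil2t\log(t/\delta)\rceil$ rounds. □

Let $\kappa$ be a power of two and write $4\kappa=2^q$. For an integer $i\ge1$, let $\nu(i)$ be the largest power of two dividing $i$. One *stage* of the algorithm starts from $u_0$ and uses Lemma 5.1 to generate $u_1,\dots,u_{4\kappa}$ with
$$\|u_i-J_{t_i}u_{i-1}\|\le\delta\|Gu_{i-1}\|,\qquad t_i=\max\{1,\nu(i)/q^3\},\qquad\delta=\frac1{50q^4}.\tag{5.1}$$
We run the stages for $\kappa=8,16,32,\dots$. The first starts at $x_0$, and each later one starts at the output of its predecessor. A similar dyadic pattern of long steps is used, for a different purpose, in [24].

**Theorem 5.1** *Let $X$ be a real Banach space. Let $A:X\to X$ be $L$-Lipschitz and accretive, with a zero $p$ such that $\|x_0-p\|\le D$. For $N\ge3$, run the algorithm for $A/(4L)$. Let $x_N$ be the output of the last stage completed within $N$ evaluations, or $x_0$ if there is none. Then, with an absolute constant $C$,*
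$$\|Ax_N\|\le C\,LD\,\frac{\log\log N}N.$$
*The algorithm has the form (3.1), with coefficients depending only on $N$ and $L$.*

*Proof* The last assertion is clear from the construction, so let $L=1/4$. Consider one stage. Put $r_0=\|Gu_0\|$, and let $b(i)$ be the number of ones in the binary expansion of $i$. We claim that
$$\|Gu_i\|\le r_0\big[(1+1/\kappa)^{-i}+5q^3\delta\,b(i)\big],\qquad0\le i\le4\kappa.\tag{5.2}$$
Since $b(i)\le q$, the second term in brackets is at most $1/10$.

Assume (5.2) for indices below $i$, so that each error in (5.1) up to step $i$ is at most $2\delta r_0$. Put $i'=i-\nu(i)$. Let $\bar u_{i'}=u_{i'}$ and $\bar u_j=J_{t_j}\bar u_{j-1}$ for $i'<j\le i$. By Lemma 2.2,
$$\|u_{i-1}-\bar u_{i-1}\|\le2\nu(i)\delta r_0,\qquad\|G\bar u_i\|\le(1+1/\kappa)^{-\nu(i)}\|Gu_{i'}\|,$$
and
$$\|Gu_i\|\le\|G\bar u_i\|+\frac2{t_i}\|u_{i-1}-\bar u_{i-1}\|+\delta r_0\le\|G\bar u_i\|+5q^3\delta r_0.$$
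As $b(i)=b(i')+1$, this proves (5.2). In particular, $\|Gu_{4\kappa}\|\le(1/16+1/10)r_0\le r_0/5$.

Next suppose that $\|G_\kappa x\|\le D/\kappa$. Since $\|G_\kappa p\|\le D/\kappa$, Lemma 2.2 gives $\|x-p\|\le2D$, and so $\|x-x_0\|\le3D$. Therefore
$$\|Ax\|\le\frac{4D}\kappa,\qquad\|G_{2\kappa}x\|\le\frac{5D}{2\kappa}.$$
Initially, $\|G_4x_0\|\le D/4$. By induction, the output $x$ of stage $\kappa$ satisfies $\|G_\kappa x\|\le D/\kappa$ and $\|Ax\|\le4D/\kappa$.

It remains to count evaluations. A step with $t_i=1$ costs $O(\log q)$. Any other step costs $O(t_iq^2)=O(\nu(i)/q)$. Since $\sum_{i\le2^q}\nu(i)\le(q+1)2^q$, a stage costs $O(\kappa\log q)$. All stages up to $\kappa$ therefore cost $O(\kappa\log\log(4\kappa))$. So the last completed stage has $1/\kappa=O(\log\log N/N)$, where we take $\kappa=4$ if there is none. This completes the proof. □

**Corollary 5.1** *For $N\ge3$ and $L,D>0$,*
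$$c\,LD\,\frac{\log\log N}N\ \le\ \inf_H\ \sup_{X,A,x_0}\|Ax_N\|\ \le\ C\,LD\,\frac{\log\log N}N.$$
*The infimum is over all methods (3.1). The supremum is over all real Banach spaces $X$, all $L$-Lipschitz accretive mappings $A:X\to X$, and all $x_0$ within distance $D$ of a zero of $A$. The same estimates hold if the coefficients may be chosen adaptively.*

*Proof* Combine Theorem 4.1, Corollary 4.1 and Theorem 5.1, and rescale. □

**Remark 5.1** (a) The approach of [11] computes each resolvent to an accuracy polynomial in $1/N$, which costs a factor $\log N$. In (5.1), the long steps damp the accumulated errors, so an accuracy polynomial in $1/\log N$ suffices. By Theorem 4.1, no linear-span method avoids the remaining factor $\log\log N$ in all Banach spaces.

(b) The results concern the residual, and they determine only its order. We have not tried to optimize $c$ or $C$.
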